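# Independence judgements that force imprecision in positive credal sets

Claude

*Autonomous unpublished manuscript*

This paper studies judgements of epistemic irrelevance and independence between logically dependent events, on a finite space in which every possible outcome has positive lower probability. Such judgements contain no numbers, yet they can force almost complete ignorance. We construct $n$ events that can be made pairwise epistemically independent, but only by giving every one of them lower probability at most $\delta_n$ and upper probability at least $1-\delta_n$, where $\delta_n=n^{-(1/2+o(1))n}$. The events are logically independent in triples. For such events the constant $1/2$ is optimal, and satisfiability of pairwise judgements is decided by linear programming. For $n$ random events on at least $n$ outcomes, pairwise epistemic independence becomes satisfiable at $(2+o(1))n$ outcomes, whereas precise probabilities require order $n^2$. We also give satisfiable judgements under which every positive credal set violates symmetry of irrelevance, direct contraction and intersection.

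**Keywords:** credal set, epistemic independence, graphoid axioms, imprecise probability, logical independence, pairwise independence

## 1. Introduction

The aim of this paper is to determine how far judgements of epistemic independence can be from having a precise model. We fix the possible outcomes and a list of judgements, and ask what all the credal sets that satisfy the list must have in common.

Epistemic irrelevance and independence are due to Walley [18, Chapter 9]. Cozman and Walley [8] established their graphoid properties, several of which need an assumption of positive lower probabilities. They also gave credal sets that violate symmetry, direct contraction and intersection. Their theorems allow logical dependence between variables, but their counterexamples use logically independent variables. The irrelevance judgements in those examples are therefore also satisfied by a uniform distribution, which obeys every graphoid axiom. The judgements permit the violations, but do not require them.

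Other comparisons with stochastic independence have the same feature. An epistemically independent product may contain extreme points that do not factorize [6, 10], but on a product space a factorizing distribution is always available. Chrisman [5] obtained degeneracy results for independent events by restricting the model to be 2-monotone. Vicig [17] studied the coherence of epistemic independence assessments. De Campos and Cozman [9] used multilinear programs to draw inferences from independence judgements combined with numerical assessments. We know of no earlier bound on the imprecision that independence judgements force in the absence of numerical assessments or restrictions on the shape of the credal set.

Throughout the paper the space is finite and each possible outcome must have positive lower probability. We prove four results under this assumption.

- For events that are logically independent in triples, unconditional judgements between pairs of events are satisfiable exactly when no event has a linear predictor among the events judged irrelevant to it (Theorem 1).
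- For such events, pairwise epistemic independence can force all $n$ marginals to be within $n^{-(1/2+o(1))n}$ of vacuous, and the constant $1/2$ cannot be improved (Theorem 2).
- Forced imprecision is typical. For $n$ random events on $N$ outcomes, with $(2+\varepsilon)n\le N\le cn^2$ and $c$ a small constant, pairwise independence has, with probability tending to one, an imprecise model and no precise one (Theorem 3).
- There is a satisfiable list of judgements all of whose models violate symmetry of irrelevance, direct contraction, and both direct and reverse intersection (Example 2). Applying any of these axioms to the list produces a contradiction.

The rate in Theorem 2 relies on the ill-conditioned matrices of Alon and Vũ [3], which extend a construction of Håstad [13]. The threshold $2n$ in Theorem 3 comes from the counting argument of Cover [7] and Wendel [19], which Füredi [12] adapted to the discrete cube. For precise distributions with uniform marginals, the order $n^2$ is due to Austrin and Håstad [4]. Here we need a lower bound that holds for arbitrary marginals.

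## 2. Credal sets and judgements

Let $\Omega$ be a finite set of possible outcomes. A *variable* is a function on $\Omega$, and an *event* is a variable with values in $\{0,1\}$. Events are *logically independent* when they take every combination of the values 0 and 1. They are *logically independent in triples* when any three or fewer of them are logically independent.

A *credal set* $\mathcal M$ is a non-empty set of probability distributions on $\Omega$. We write $\underline P$, $\overline P$ and $\underline E$ for its lower probability, upper probability and lower prevision. It is *positive* if $\underline P(\{\omega\})>0$ for every $\omega\in\Omega$. This is the positivity assumption of [8], imposed on all variables.

For a positive credal set, conditional lower previsions are obtained by conditioning each member. Taking the closure changes none of them, so we assume that credal sets are closed. Convexity is not required.

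The variable $Y$ is *epistemically irrelevant* to $X$ given $Z$, written $(Y\ \mathrm{IR}\ X\mid Z)$, when
$$\underline E[f(X)\mid Y=y,Z=z]=\underline E[f(X)\mid Z=z]$$
for every function $f$ and every possible pair $(y,z)$. If $X$ is an event, this says that the lower and upper probabilities of $X=1$ are the same given $(y,z)$ as given $z$. *Epistemic independence*, written $(X\ \mathrm{IN}\ Y\mid Z)$, is irrelevance in both directions. A constant $Z$ is omitted.

A *model* of a list of judgements is a positive credal set that satisfies all of them. The list is *satisfiable* if it has a model. A model is *precise* if it consists of one distribution, in which case irrelevance and independence both reduce to stochastic independence.

In section 6 we use three properties of positive credal sets from [8, Theorem 1].

**Direct decomposition:** $(X\ \mathrm{IR}\ (W,Y))\Rightarrow(X\ \mathrm{IR}\ Y)$.

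**Reverse decomposition:** $((W,Y)\ \mathrm{IR}\ X)\Rightarrow(Y\ \mathrm{IR}\ X)$.

**Reverse contraction:** $(Y\ \mathrm{IR}\ X)\ \&\ (W\ \mathrm{IR}\ X\mid Y)\Rightarrow((W,Y)\ \mathrm{IR}\ X)$.

Finally, for a positive distribution $P$, a non-constant event $X$ and $0<t<1$, define
$$P^{X,t}=t\,P(\cdot\mid X=1)+(1-t)\,P(\cdot\mid X=0).$$
This reweighting preserves all probabilities conditional on a value of $X$. In particular, it preserves stochastic independence between $X$ and any other variable.

## 3. Satisfiability of irrelevance judgements

The first lemma is implicit in the proof of reverse decomposition in [8].

**Lemma 1.** Let $\mathcal M$ be positive, let $X$ be an event, and let $P\in\mathcal M$ attain $\overline P(X=1)$. Under $P$, the event $X$ is stochastically independent of every $Y$ such that $(Y\ \mathrm{IR}\ X)$.

*Proof.* For each possible $y$,
$$P(X=1\mid Y=y)\le\overline P(X=1\mid Y=y)=\overline P(X=1)=P(X=1).$$
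The last term is an average of the first terms with positive weights, so equality holds for every $y$. □

A *predictor* of an event $X$ from events $Y_1,\dots,Y_m$ is a function $f=a_0+\sum_j a_jY_j$, not identically zero on $\Omega$, with $f\ge0$ wherever $X=1$ and $f\le0$ wherever $X=0$. The absence of a predictor is the overlap condition of logistic regression [2]. It is convenient to introduce the vectors
$$v(\omega)=(2X(\omega)-1)\,\bigl(1,\,2Y_1(\omega)-1,\dots,2Y_m(\omega)-1\bigr).\tag{1}$$

**Lemma 2.** Let $X$ be a non-constant event. Some positive distribution makes $X$ stochastically independent of each of $Y_1,\dots,Y_m$ if and only if $X$ has no predictor from these events.

*Proof.* By reweighting, we may require that $P(X=1)=1/2$. This requirement and the independences together say that
$$\sum_{\omega}P(\omega)v(\omega)=0.\tag{2}$$
By Stiemke's theorem of the alternative [16], equation (2) has a positive solution if and only if there is no vector $a$ such that $\langle a,v(\omega)\rangle\ge0$ for all $\omega$, with strict inequality for some $\omega$. The functions $\langle a,v\rangle$ are exactly the products $(2X-1)f$ with $f$ affine in $Y_1,\dots,Y_m$. □

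A precise model has to meet all the independence requirements with one distribution. The next theorem shows that a credal set can meet them for one event at a time. Put
$$\lambda_n=2^{-n}(n+1)^{-(n+1)/2}.$$

**Theorem 1.** Let $X_1,\dots,X_n$ be logically independent in triples, and let $J_i\subseteq\{1,\dots,n\}\setminus\{i\}$ for each $i$. The following are equivalent.

1. The judgements $(X_j\ \mathrm{IR}\ X_i)$, for all $i$ and all $j\in J_i$, are satisfiable.
2. For each $i$, some positive distribution makes $X_i$ stochastically independent of each $X_j$ with $j\in J_i$.
3. No $X_i$ has a predictor from the events $X_j$ with $j\in J_i$.

When these conditions hold and $0<\lambda\le\lambda_n$, there is a model with at most $2n$ distributions in which $\underline P(X_i=1)=\lambda$ and $\overline P(X_i=1)=1-\lambda$ for every $i$.

*Proof.* Lemma 1 shows that 1 implies 2, and Lemma 2 shows that 2 and 3 are equivalent. Assume 2. Outcomes on which all the events agree can be merged, and their probability divided equally afterwards. Hence we may suppose that $|\Omega|\le2^n$.

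Fix $i$, and consider the polytope of distributions that satisfy (2) for $X_i$ and the events indexed by $J_i$. Including normalization, it is defined by non-negativity and at most $n+1$ equations, with coefficients $\pm1$ and integer right-hand sides. The positive entries of a vertex solve a non-singular square subsystem. By Cramer's rule and Hadamard's inequality, each of them is at least $(n+1)^{-(n+1)/2}$.

The polytope contains a positive distribution, so each outcome has positive probability at some vertex. Choose one such vertex for each outcome and take their average, $P_i$. Then $P_i$ satisfies (2), and $P_i(\omega)\ge\lambda_n$ for all $\omega$.

Define the positive credal set
$$\mathcal M=\{P_i^{X_i,t}: 1\le i\le n,\ t\in\{\lambda,1-\lambda\}\}.$$
Fix $k$, and let $B$ be either $\Omega$ or a set $\{X_j=x\}$ with $j\in J_k$.

- If $i=k$, then $P_i^{X_i,t}(X_k=1\mid B)=t$.
- If $i\ne k$, this probability is an average of the numbers $P_i(X_k=1\mid B,X_i=x')$, over the values $x'$ that are possible on $B$. Both values of $X_k$ are possible on $B\cap\{X_i=x'\}$, by logical independence in triples. So these numbers lie in $[\lambda_n,1-\lambda_n]$.

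Thus $\underline P(X_k=1\mid B)=\lambda$ and $\overline P(X_k=1\mid B)=1-\lambda$ for every such $B$. This proves 1 and the final assertion. □

Consequently, when the events in Theorem 1 are given as a table of values, satisfiability is decided in polynomial time by $n$ linear programs.

## 4. Forced imprecision

We say that $X_1,\dots,X_n$ are *pairwise epistemically independent* when $(X_i\ \mathrm{IN}\ X_j)$ for all $i\ne j$. The model constructed in Theorem 1 has nearly vacuous marginals. The main result of the paper is that this can be unavoidable, for all the events at once.

**Theorem 2.** There are numbers $\delta_n=n^{-(1/2+o(1))n}$ and, for every sufficiently large $n$, a set $\Omega\subseteq\{0,1\}^n$ whose coordinates $X_1,\dots,X_n$ have the following properties.

1. They are logically independent in triples.
2. Their pairwise epistemic independence is satisfiable.
3. Every positive credal set that makes them pairwise epistemically independent has
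$$\underline P(X_k=1)\le\delta_n\quad\text{and}\quad\overline P(X_k=1)\ge1-\delta_n\qquad\text{for all }k.$$

Conversely, properties 1–3 imply that $\delta_n\ge\lambda_n=n^{-(1/2+o(1))n}$.

The construction uses a control event that separates the large values of a linear statistic from the small ones, except for a very thin overlap. The overlap prevents the control from having a predictor. Its thinness forces extreme probabilities in any distribution that makes the control independent of each other event.

Let $\chi(d)$ be the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix of zeros and ones. Alon and Vũ [3] proved that $\chi(d)=d^{(1/2+o(1))d}$.

**Lemma 3.** There is a linear function $\ell$ on $\mathbb R^d$ such that the maximum of $|\ell|$ on $\{0,1\}^d$ is 1, and $0\le\ell(y)\le1/\chi(d)$ for $d$ linearly independent vectors $y\in\{0,1\}^d$.

*Proof.* Take a matrix $A$ that attains $\chi(d)$, and a column $w$ of $A^{-1}$ that contains an entry of that absolute value. Let $W$ be the maximum of $|\langle w,y\rangle|$ on $\{0,1\}^d$, so that $W\ge\chi(d)$. The function $\ell(y)=\langle w,y\rangle/W$ takes the value $0$ or $1/W$ on each row of $A$. □

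*Proof of Theorem 2.* The converse follows from the final assertion of Theorem 1. We construct $\Omega$ and verify the three properties.

*The coordinates.* Let $r=\lfloor\sqrt n\rfloor$, and take $n$ large enough that $r\ge12$ and $D=n-22r\ge2$. For each pair $s=(g,b)$ with $1\le g\le r$ and $b\in\{0,1\}$, set aside a *team* of eleven coordinates. It consists of a *control* $c_s$ and ten *pads* $u^+_{s,1},\dots,u^+_{s,5},u^-_{s,1},\dots,u^-_{s,5}$. The teams are disjoint, and the remaining $D$ coordinates are called *free*.

Partition all $n$ coordinates into groups $G_1,\dots,G_r$ as follows. Put the members of team $(g,b)$ into eleven different groups, none of which is $G_g$. Distribute the free coordinates as evenly as possible.

Let $d=D-\lceil D/r\rceil=n-O(\sqrt n)$. For each $g$, choose a vector $y_g$ of $d$ free coordinates outside $G_g$. Take $\ell$ from Lemma 3, and put $\delta_n=1/\chi(d)=n^{-(1/2+o(1))n}$.

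*The outcomes.* For $s=(g,b)$, define
$$L_s=\ell(y_g)+\sum_{j=1}^5u^+_{s,j}-\sum_{j=1}^5u^-_{s,j}.$$
Let $H_s=1$ if some coordinate in $G_g$ has the value $b$, and $H_s=0$ otherwise. The set $\Omega$ consists of the points of $\{0,1\}^n$ that satisfy, for every $s$,
$$c_s=0\ \Rightarrow\ L_s\le\delta_n,\qquad\qquad c_s=1\ \Rightarrow\ L_s\ge H_s.\tag{3}$$

The *default* values of the pads are $u^+_{s,j}=c_s$ and $u^-_{s,j}=1-c_s$. Call a team *safe* at a point if at most three of its pads differ from their defaults. For a safe team, $L_s\ge1$ when $c_s=1$, and $L_s\le-1$ when $c_s=0$. So a safe team satisfies (3) whatever the other coordinates may be.

*Property 1.* Prescribe any three coordinates. Choose the remaining controls and free coordinates arbitrarily, and give the remaining pads their default values. All the teams are safe, so the point belongs to $\Omega$.

*Property 3.* Fix a model, a coordinate $X_k$ in $G_g$, and a value $b$. Put $s=(g,b)$. By Lemma 1, the model contains a distribution $P$ under which $c_s$ is stochastically independent of each other coordinate. The coordinate $X_k$ is not $c_s$, and $L_s$ is linear in coordinates other than $c_s$. Therefore (3) gives
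$$P(X_k=b)=P(X_k=b\mid c_s=1)\le E_P[H_s\mid c_s=1]\le E_P[L_s\mid c_s=1]=E_P[L_s\mid c_s=0]\le\delta_n.$$
The cases $b=1$ and $b=0$ give the two required bounds.

*Property 2.* By Theorem 1, it suffices to show that no coordinate $X_i$ has a predictor from the others. Let $f$ be an affine function of the others, with $f\ge0$ where $X_i=1$ and $f\le0$ where $X_i=0$. Call a point of $\Omega$ *ambiguous* if it remains in $\Omega$ when $X_i$ is flipped. Then $f$ vanishes at every ambiguous point.

Suppose first that $X_i$ is not a control. Every point with at most one non-default pad is then ambiguous. Start from a point at which all pads have their defaults. Flipping one pad or one free coordinate shows that its coefficient in $f$ is zero. Flipping a control together with its ten pads then shows that the coefficient of the control is zero. Hence $f=0$.

Now suppose that $X_i=c_s$, where $s=(g,b)$. A point is ambiguous whenever

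- every coordinate in $G_g$ equals $1-b$, so that $H_s=0$;
- every team other than $s$ is safe; and
- $0\le L_s\le\delta_n$.

Define a base point as follows. The coordinates in $G_g$ equal $1-b$. Outside $G_g$, the controls, the free coordinates and the pads of team $s$ equal zero, and the other pads have their defaults. Here $L_s=0$. Each other team has at most one member in $G_g$, and so at most one non-default pad. Thus the base point meets the three conditions.

Each of the following changes, applied separately to the base point, preserves those conditions.

(a) Flip one coordinate outside $G_g$ that is either a pad of another team or a free coordinate not in $y_g$. Its coefficient in $f$ must be zero.

(b) If the control of another team lies outside $G_g$, flip it together with those of its pads that lie outside $G_g$. By (a), its coefficient is zero.

(c) Replace $y_g=0$ by one of the $d$ vectors in Lemma 3. As these are linearly independent, all the coefficients on $y_g$ are zero.

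(d) Set one pad $u^+_{s,j}$ and one pad $u^-_{s,j'}$ to 1. It follows that the pads $u^+_{s,j}$ have a common coefficient $\alpha$, and the pads $u^-_{s,j}$ have coefficient $-\alpha$.

(e) Replace $y_g$ by a vector with $|\ell(y_g)|=1$, and set one pad of team $s$ to 1 so that $L_s=0$. By (c), we have $\alpha=0$.

So $f$ depends only on the coordinates in $G_g$. This group does not contain $c_s$, and it contains at most one member of each team. Any assignment to $G_g$ therefore extends, with either value of $c_s$, to a point at which all teams are safe. Hence $f$ is both non-negative and non-positive, and $f=0$. □

The proof of property 3 uses positivity only for the sets $\{X_j=x\}$. The bounds therefore hold even if individual outcomes are allowed to have lower probability zero, provided that each event and its complement have positive lower probability.

## 5. Random events

Theorem 2 uses a specially designed space. The next theorem shows that, over a wide range of sizes, almost every family of events forces some imprecision.

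**Theorem 3.** There is an absolute constant $c>0$ with the following property. Fix $\varepsilon\in(0,1)$. Let $\Omega$ have $N\ge n$ outcomes, and choose the values $X_i(\omega)$, for $1\le i\le n$ and $\omega\in\Omega$, as independent fair bits. With probability tending to one as $n\to\infty$:

1. If $N\le(2-\varepsilon)n$, pairwise epistemic independence is not satisfiable.
2. If $N\ge(2+\varepsilon)n$, pairwise epistemic independence is satisfiable.
3. If $N\le cn^2$, the only distributions that make the events pairwise stochastically independent are point masses.

The proof is in the Appendix. The order $n^2$ in part 3 is best possible, because for a large constant $C$, a set of $Cn^2$ random outcomes supports, with high probability, a pairwise independent distribution with uniform marginals [4].

Between $(2+\varepsilon)n$ and $cn^2$ outcomes, the judgements thus have models, but no member of any model satisfies them all stochastically. These models cannot be read as partial knowledge of a true distribution under which the events are pairwise independent.

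## 6. Examples of forced imprecision and relevance

The examples in this section serve three purposes.

- Example 1 shows that imprecision can be forced on eight outcomes.
- Example 2 shows that violations of the graphoid axioms can be forced.
- Example 3 shows that Theorem 1 fails without logical independence in triples.

**Example 1.** A token lies on a $3\times3$ board from which cell $(3,3)$ has been removed. Let $A_i$ be the event that it is in row $i$, and $B_j$ the event that it is in column $j$. The judgements are $(A_i\ \mathrm{IN}\ B_j)$ for $i,j\in\{1,2\}$.

There is no precise model. Factorization in the four upper left cells implies, by subtraction, factorization in all nine. This would give positive probability to the missing cell.

Consider, however, the distributions
$$Q=\frac1{15}\begin{pmatrix}3&3&3\\1&1&2\\1&1&-\end{pmatrix},\qquad Q'=\frac1{15}\begin{pmatrix}1&1&1\\2&2&4\\2&2&-\end{pmatrix}.$$
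For $j=1,2$, their conditional probabilities are as follows.

| | $A_1$ given $B_j$, $B_j^c$ | $A_2$ given $B_j$, $B_j^c$ | $B_j$ given $A_1$, $A_1^c$ | $B_j$ given $A_2$, $A_2^c$ |
|---|---|---|---|---|
| $Q$ | 3/5, 3/5 | 1/5, 3/10 | 1/3, 1/3 | 1/4, 4/11 |
| $Q'$ | 1/5, 1/5 | 2/5, 3/5 | 1/3, 1/3 | 1/4, 3/7 |

Let $\mathcal M$ contain $Q$ and $Q'$, the two distributions obtained by exchanging their first two rows, and the transposes of these four. All entries of the table lie in $[1/5,3/5]$, and each of the four events plays the role of $A_1$ in one pair of distributions. So each event has probability interval $[1/5,3/5]$, both unconditionally and under each conditioning required by the judgements. Hence $\mathcal M$ is a model.

**Example 2.** A committee has five ordinary members, with votes $U_1,\dots,U_5$, and a chair whose vote $V$ counts twice. Let $Y$ be a further event. All $2^7$ values of $(V,U_1,\dots,U_5,Y)$ are possible. Let $X$ be the event that the motion passes, so that $X=1$ exactly when $2V+\sum_jU_j\ge4$. The judgements are
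$$(U_j\ \mathrm{IN}\ X)\text{ for all }j,\quad(V\ \mathrm{IN}\ Y),\quad(V\ \mathrm{IN}\ X\mid Y),\quad(V\ \mathrm{IN}\ Y\mid X),\quad(Y\ \mathrm{IN}\ X\mid V).\tag{4}$$

The function $2V+\sum_jU_j-7/2$ is a predictor of $X$. By Lemmas 1 and 2, no model of (4) satisfies $(V\ \mathrm{IR}\ X)$. By direct and reverse decomposition, no model satisfies $(V\ \mathrm{IR}\ (X,Y))$ or $((V,Y)\ \mathrm{IR}\ X)$. On the other hand, reverse contraction and reverse decomposition give $(X\ \mathrm{IR}\ V)$. Every model of (4) therefore violates all four of the following implications.

**Symmetry:** $(X\ \mathrm{IR}\ V)\Rightarrow(V\ \mathrm{IR}\ X)$.

**Direct contraction:** $(V\ \mathrm{IR}\ Y)\ \&\ (V\ \mathrm{IR}\ X\mid Y)\Rightarrow(V\ \mathrm{IR}\ (X,Y))$.

**Direct intersection:** $(V\ \mathrm{IR}\ X\mid Y)\ \&\ (V\ \mathrm{IR}\ Y\mid X)\Rightarrow(V\ \mathrm{IR}\ (X,Y))$.

**Reverse intersection:** $(V\ \mathrm{IR}\ X\mid Y)\ \&\ (Y\ \mathrm{IR}\ X\mid V)\Rightarrow((V,Y)\ \mathrm{IR}\ X)$.

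The last three also fail with IN in place of IR. The logical independence required by the intersection axiom holds here. In fact $X$, $Y$ and any two of the six votes are logically independent.

It remains to show that (4) has a model. It suffices to obtain the following lower and upper probabilities, for every value of the conditioning variables.

| Event | Conditioning variables | Interval |
|---|---|---|
| $U_j$ | none, or $X$ | $[\lambda,1-\lambda]$ |
| $V$ | any subset of $\{X,Y\}$ | $[\lambda,1-\lambda]$ |
| $Y$ | any subset of $\{X,V\}$ | $[\lambda,1-\lambda]$ |
| $X$ | none, or one $U_j$ | $[\mu,1-\mu]$ |
| $X$ | $V$, or $Y$, or both | $[\nu,1-\nu]$ |

We use three finite families of positive distributions, and choose the parameters afterwards.

(A) For each $j$, take a positive $Q_j$ under which $(X,V,Y,U_j)$ is uniform. Include $Q_j^{T,t}$ for $T\in\{V,Y,U_j\}$ and $t\in\{\lambda,1-\lambda\}$. These distributions attain the endpoints in the row for $T$. Let $\kappa=\min_{j,\omega}Q_j(\omega)$. Every tabulated probability of an event other than $T$ lies in $[\kappa,1-\kappa]$, whatever the value of $\lambda$. As in Theorem 1, this follows by conditioning further on $T$ and using the logical independence just noted.

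(B) A predictor of $X$ from $U_1,\dots,U_5$ alone would vanish whenever $\sum_jU_j\in\{2,3\}$, because the chair then decides the result. These points affinely span $\mathbb R^5$, so there is no such predictor. By Lemma 2, some positive $Q$ makes $X$ stochastically independent of each $U_j$. Include $Q^{X,\mu}$ and $Q^{X,1-\mu}$, which attain the endpoints in the fourth row.

(C) For $Z\in\{V,Y\}$, $z\in\{0,1\}$ and $t\in\{\nu,1-\nu\}$, include the following distribution. The pair $(V,Y)$ is uniform. Given $(V,Y)$, the probability of $X=1$ is $t$ if $Z=z$, and $1/2$ otherwise. Given $(X,V,Y)$, the possible outcomes are equally likely. These distributions respect the bounds in the fifth row and attain all its endpoints. Each outcome with $Z\ne z$ has probability at least $2^{-8}$, and $(X,U_j)$ takes all four values on such outcomes. So the probabilities in the fourth row lie in $[2^{-8},1-2^{-8}]$, whatever the value of $\nu$.

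First choose $\mu=\min(\kappa,2^{-8})$. Next choose $\nu>0$ smaller than $\mu$ and than every outcome probability in (B). Finally choose $\lambda>0$ smaller than $\kappa$ and than every outcome probability in (B) and (C).

In each row, both values of the event are possible under every listed conditioning. Their conditional probabilities are therefore at least the smallest outcome probability, which gives all the remaining bounds. The union of the three families is a model of (4). In this model, learning the chair's vote dilates the probability of $X$ in the sense of [15].

**Example 3.** Let $\Omega=\{1,\dots,6\}$, $A=\{1,2\}$, $A'=\{1,2,3\}$, $B=\{1,4\}$ and $B'=\{1,4,5\}$. Consider the judgements $(B\ \mathrm{IR}\ A)$ and $(B'\ \mathrm{IR}\ A')$. Each concerns a logically independent pair, so condition 2 of Theorem 1 holds.

However, every positive distribution has $P(A)<P(A')$ and $P(A'\mid B')<P(A\mid B)$. Upper probabilities are attained, so a model would satisfy
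$$\overline P(A)<\overline P(A')=\overline P(A'\mid B')<\overline P(A\mid B)=\overline P(A).$$
The judgements are therefore not satisfiable.

## 7. Conclusion

Under positivity, epistemic and stochastic independence differ in which lists of judgements they allow at all. A satisfiable list can exclude every precise probability, and it can require the graphoid violations that Cozman and Walley showed to be possible. For pairwise independence of events that are logically independent in triples, Theorems 1 and 2 determine the extreme case, up to the $o(1)$ term in the exponent: all marginals can be forced to within $n^{-(1/2+o(1))n}$ of vacuous, and no closer.

Neither the satisfiability criterion nor the optimality of this rate is established here for arbitrary logical dependence, or for conditional judgements. Example 3 shows that a general criterion must take account of inequalities between the probability intervals of different events.

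## Appendix

### Proof of Theorem 3

We use Schläfli's bound [7, 19]: a subspace of $\mathbb R^K$ of dimension at most $q$ meets at most $2\sum_{j<q}\binom{K-1}{j}$ open orthants. If its coordinates are multiplied by independent fair signs, it therefore meets the positive orthant with probability at most
$$\Pr[\mathrm{Bin}(K-1,1/2)<q].\tag{5}$$
For fixed $i$, form the vectors (1) from $X_i$ and the other $n-1$ events. They are independent and uniform on $\{-1,1\}^n$, so multiplying them by independent signs preserves their distribution.

*Part 1.* Take $i=1$ and $\rho=\lfloor(1-\varepsilon/4)n\rfloor$. A subspace of dimension $k$ contains at most $2^k$ sign vectors. Hence the vectors $v(\omega)$ have rank at least $\rho$, except with probability at most $2^{\rho-n}$.

In that case the solutions of $\sum_\omega w_\omega v(\omega)=0$ form a subspace of dimension at most $N-\rho$. Sign changes preserve the rank. By (5) and the symmetry of the binomial distribution, a positive solution exists with probability at most
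$$2^{\rho-n}+\Pr[\mathrm{Bin}(N-1,1/2)\ge\rho].$$
This tends to zero because $N/2\le(1-\varepsilon/2)n$. With probability tending to one, $X_1$ is also non-constant. Lemma 1 and equation (2) then exclude a model.

*Part 2.* We show that the events are logically independent in triples, and that for each $i$ no $a\ne0$ has $\langle a,v(\omega)\rangle\ge0$ for all $\omega$. Theorem 1 then applies. Both properties persist when outcomes are added, so take $N=\lceil(2+\varepsilon)n\rceil$. The first fails with probability at most $8n^3(7/8)^N$.

Fix $i$. Let $m=\lceil\eta n\rceil$ and let $s$ be an integer, where $\eta\le\varepsilon/4$ and $s$ are positive constants chosen below. Each of the following statements fails with exponentially small probability.

(E1) *No $N-m$ of the vectors lie in an open half-space $\{\langle a,\cdot\rangle>0\}$.* By (5), a given set of $N-m$ vectors does so with probability at most $e^{-\gamma n}$, where $\gamma>0$ depends only on $\varepsilon$. Choose $\eta$ so small that $\binom Nm\le e^{\gamma n/2}$ for large $n$.

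(E2) *For every $I\subseteq\Omega$, if the span of $\{v(\omega):\omega\in I\}$ is orthogonal to a vector with more than $s$ non-zero entries, then it contains $v(\omega)$ for fewer than $m$ outcomes outside $I$.* Condition on the vectors indexed by $I$, and fix such an orthogonal vector. By Erdős's inequality [11], a sum of more than $s$ non-zero numbers with independent fair signs vanishes with probability at most $s^{-1/2}$. The failure probability is therefore at most $4^Ns^{-m/2}$. Choose $s$ large enough to make this exponentially small.

(E3) *On any $s$ coordinates, the vectors show all $2^s$ sign patterns.* The failure probability is at most $(2n)^s(1-2^{-s})^N$.

Assume E1–E3, and suppose that $a\ne0$ has $\langle a,v(\omega)\rangle\ge0$ for all $\omega$. By E3, it has more than $s$ non-zero entries. Let $Z$ be the set of outcomes at which equality holds, and let $I\subseteq Z$ index a basis for the span of their vectors. By E2, $|Z\setminus I|<m$.

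Choose $a'$ with $\langle a',v(\omega)\rangle=1$ on $I$. For small $t>0$, we have $\langle a+ta',v(\omega)\rangle>0$ at every outcome outside $Z\setminus I$. This contradicts E1. A union bound over $i$ completes the proof of part 2.

*Part 3.* Write $x_\omega=(2X_i(\omega)-1)_{i\le n}$. Put $K=\binom n2$, and define $\phi(z)=(z_iz_j)_{i<j}\in\mathbb R^K$ for $z\in\mathbb R^n$. Norms are Euclidean. For sufficiently small $c$, the following statements hold with probability tending to one.

(F1) *For $\omega\ne\omega'$, $\langle x_\omega,x_{\omega'}\rangle\le n/2$.* By Hoeffding's inequality, the failure probability is at most $N^2e^{-n/8}$.

(F2) *For every $S\subseteq\Omega$ of size $k\ge1$,*
$$\Bigl\|\sum_{\omega\in S}x_\omega\Bigr\|^2\le4k\bigl(n+k\log(eN/k)\bigr).$$
A sum $\xi$ of $k$ fair signs satisfies $E\exp(\xi^2/4k)\le\sqrt2$. By Markov's inequality, a given $S$ fails with probability at most $2^{n/2}e^{-n}(eN/k)^{-k}$. The total is at most $N2^{n/2}e^{-n}$.

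(F3) *For every $p\in\mathbb R^\Omega$,*
$$\Bigl\|\sum_\omega p_\omega\phi(x_\omega)\Bigr\|^2\ge\frac K2\|p\|^2.$$
Here we use the following case of [1, Theorem 3.3]. Let $Z_1,\dots,Z_N\in\mathbb R^K$, with $N\le K$, be independent centred vectors of norm $\sqrt K$. Suppose that $E\exp(|\langle Z_j,y\rangle|/\psi)\le2$ for all $j$ and all unit vectors $y$. Then, with probability at least $1-C_1e^{-c_1\sqrt N}$,
$$\sup_{\|p\|=1}\Bigl|\frac1K\Bigl\|\sum_jp_jZ_j\Bigr\|^2-1\Bigr|\le C_\psi\sqrt{N/K}\,\log\bigl(e\sqrt{K/N}\bigr),$$
where $c_1,C_1>0$ are absolute and $C_\psi$ depends only on $\psi$.

The vectors $\phi(x_\omega)$ are centred and have norm $\sqrt K$. For a unit vector $y$, the variable $\langle\phi(x_\omega),y\rangle$ is a quadratic polynomial in fair signs with second moment 1. Its $L_q$ norm is at most $q-1$ for $q\ge2$, by hypercontractivity [14, Theorem 9.21]. So $\psi$ can be taken to be an absolute constant. For small $c$ the right-hand side is at most $1/2$, which gives F3.

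Assume F1–F3. Suppose that $P$ is not a point mass and makes the events pairwise stochastically independent. Under $P$, the covariance matrix of the random vector $x$ is diagonal, with entries at most 1.

Fix an outcome $\omega$, and put $p=P(\omega)<1$. The variable $\langle x_\omega,x\rangle$ equals $n$ at $\omega$, and is at most $n/2$ elsewhere by F1. Each coordinate of $x$ has variance at most $4(1-p)$. Hence
$$p(1-p)n^2/4\le\mathrm{Var}_P\langle x_\omega,x\rangle\le4n(1-p).$$
It follows that every outcome has probability at most $16/n$.

Let $\bar x=E_P[x]$ and $R=\|\bar x\|$. Pairwise independence gives $\sum_\omega P(\omega)\phi(x_\omega)=\phi(\bar x)$. Since $\|\phi(\bar x)\|^2\le R^4/2$, F3 gives
$$R^4\ge K\sum_\omega P(\omega)^2>0.\tag{6}$$

The variable $\langle\bar x/R,x\rangle$ has mean $R$ and variance at most 1. By Chebyshev's inequality, the set $S$ on which it is at least $R-2$ has probability at least $3/4$. With $k=|S|$, we obtain
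$$k\ge\frac{3n}{64},\qquad\sum_\omega P(\omega)^2\ge\frac9{16k}.\tag{7}$$

Also $\|\sum_{\omega\in S}x_\omega\|\ge k(R-2)$. So F2 and (7) imply
$$R\le2+2\sqrt{64/3+\log(eN/k)}.$$
As $N/k\ge1$, it follows that $R^4\le C_0N/k$ for an absolute constant $C_0$. Combining this with (6) and (7) yields $N\ge9K/(16C_0)$. For sufficiently small $c$, this contradicts $N\le cn^2$. □
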